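# Gaussian key distillation reaches the Rényi-2 entanglement of formation to within log₂3 bits per mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami, Mišta and Adesso proved that the secret key distillable from a Gaussian state with local Gaussian operations and one-way public communication is at most its Rényi-2 Gaussian entanglement of formation $E^G_{F,2}$. We determine how far below this bound the key can fall. For every Gaussian state with $m$ modes on its smaller side, single-copy homodyne detection and one public message achieve the asymptotic rate $E^G_{F,2}-m\log_23$ bits, against an eavesdropper who holds a purification. For one-way communication the constant $\log_23$ is optimal for every $m$. For $m=1$ we find the optimal lower bound at each value of $E^G_{F,2}$. It follows that arbitrary local operations and two-way communication gain less than 2.03 bits per mode over this protocol. We also prove that the Gaussian intrinsic entanglement of every Gaussian state is at least half of $E^G_{F,2}$, and at most $m$ bits below it.

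## I. Introduction

Gaussian measurements are the standard tools of continuous variable cryptography, so it matters how much key they can extract from a given Gaussian state. Lami, Mišta and Adesso [1] bounded this rate by the Rényi-2 Gaussian entanglement of formation $E^G_{F,2}$. Their bound covers one-way protocols, and two-way protocols that begin with destructive measurements. They showed that it is attained on pure states.

Less is known about achievability for mixed states. Sufficiently entangled states yield some key [2]. Rates are available for specific protocols [3], and have been optimised over single-mode Gaussian measurements for phase-insensitive channels [4]. For two-mode states, Gaussian steerability guarantees a key rate [5]. These results do not control the distance from $E^G_{F,2}$ on a general multimode state. That distance might grow with the energy, or faster than linearly in the number of modes.

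In this paper we show that it does neither. After fixing notation (Section II) and describing a homodyne protocol (Section III), we prove three results in Section IV. Let $m$ be the smaller of the two local numbers of modes.

First, the worst-case gap between $E^G_{F,2}$ and the one-way Gaussian key is exactly $m\log_23$ bits (Theorem 3). It is approached by sending halves of strongly squeezed pairs through 50% loss. Secondly, for $m=1$, pure loss is the worst case at every value of $E^G_{F,2}$ (Theorem 6). Lastly, we consider the Gaussian intrinsic entanglement [6], whose regularisation is the finer two-way bound of [1]. It can improve on $E^G_{F,2}$ by at most a factor of two, and by at most one bit per mode (Theorem 7). Applications follow in Section V.

The main obstacle is that a multimode state need not split into pairs. Alice's quadratures and Bob's estimates of them can be chosen to commute, but Eve's estimates then generally do not, and this lowers the key. We show that the same noncommutativity also lowers $E^G_{F,2}$, by enough to cover the loss. Our use of matrix geometric means follows Lami, Hirche, Adesso and Winter [7]. Gao and Adesso [8] recently used related convexity arguments to determine the entanglement cost of Gaussian states.

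## II. Continuous variable basics

### A. Gaussian states

We follow the conventions of [1], except that **logarithms are natural and rates are in nats from now on**. Alice and Bob hold $m_A$ and $m_B$ modes. We set $n=m_A+m_B$ and $m=\min(m_A,m_B)$.

The canonical operators obey $[r,r^T]=i\Omega$. We write $\Omega=\Omega_A+\Omega_B$, with each summand supported on one party. A vector $v$ stands for the quadrature $v^Tr$. A quantum covariance matrix (QCM) is a real symmetric $V\ge i\Omega$, and the vacuum has $V=1$. Subscripts denote blocks. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_1$ is the trace norm.

Put $V^\circ=\Omega^TV^{-1}\Omega$. If $V=S\nu S^T$ is a Williamson decomposition, then $V^\circ=S\nu^{-1}S^T$. Hence $V>0$ is a QCM if and only if $V^\circ\le V$, and it is pure if and only if $V^\circ=V$. Integrating mode by mode shows that the von Neumann entropy is

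$$S(V)=\frac14\int_{-1}^1\ln\det(V+it\Omega)\,dt+n\ln\frac e2. \tag{1}$$

We use the weighted geometric mean $\Phi\#_t\Phi'=\Phi^{1/2}(\Phi^{-1/2}\Phi'\Phi^{-1/2})^t\Phi^{1/2}$, for $0\le t\le1$. It is monotone in both arguments and commutes with inversion and invertible congruences. Its log-determinant is affine in $t$, and its diagonal blocks satisfy [9]

$$(\Phi\#_t\Phi')_B\le\Phi_B\#_t\Phi'_B. \tag{2}$$

The QCMs below a given $V$ are therefore closed under $\#_t$. Moreover, $V\#_{1/2}V^\circ=SS^T$ is a pure QCM below $V$.

### B. Gaussian entanglement measures

Let $M(V)=\frac12\ln\det V$. Every QCM dominates a pure one, so

$$E^G_{F,2}(V)=\min_{\gamma\le V\text{ pure}}M(\gamma_A)=\min_{\sigma\le V\text{ QCM}}M(\sigma_A), \tag{3}$$

and the same holds with $B$ in place of $A$. This measure is additive [7].

Set $I_M(\Phi)=M(\Phi_A)+M(\Phi_B)-M(\Phi)$. The Gaussian intrinsic entanglement [1,6] is

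$$E^G_\downarrow(V)=\sup_{\Gamma_A,\Gamma_B}\inf_\sigma I_M(\sigma+\Gamma_A\oplus\Gamma_B).$$

Here $\Gamma_A,\Gamma_B$ are QCMs, and $\sigma$ ranges over the conditional QCMs produced by Gaussian measurements on a purifying system. Each such $\sigma$ is below $V$. The regularisation is denoted by $E^{G,\infty}_\downarrow$.

## III. Gaussian secret key distillation protocols

All rates refer to asymptotically many copies, with Eve holding a purification and the public transcript. As in [1], $K^G_\to$ is the rate with local Gaussian operations, arbitrary classical processing, and communication from Alice to Bob. The rate $K^{G,M}_\leftrightarrow$ allows two-way communication after destructive Gaussian measurements. Ref. [1] proves

$$K^G_\to\le E^G_{F,2},\qquad K^{G,M}_\leftrightarrow\le E^{G,\infty}_\downarrow\le E^G_{F,2}. \tag{4}$$

**Definition 1.** A real $2n\times k$ matrix $X$ is *admissible* if $X^T\Omega_AX=X^T\Omega_BX=0$ and $\Omega_AX$ has rank $k$. Its rate is

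$$R_V(X)=\frac14\int_{-1}^1\ln\det\big[(\Omega_AX)^T(V+it\Omega)^{-1}\Omega_AX\big]dt-M(X^TVX)-k\ln\frac e2. \tag{5}$$

We let $R(V)$ be the supremum over admissible $X$, where $k=0$ gives rate zero.

Clearly $R(V)$ is nonincreasing in $V$. It also cannot increase when modes are discarded, because a diagonal block of the inverse of a positive matrix dominates the inverse of that block.

**Lemma 2.** *Both $K^G_\to(V)$ and $K^{G,M}_\leftrightarrow(V)$ are at least $R(V)$.*

*Proof.* Alice homodynes her part of the columns of $X$, obtaining $U$. Bob homodynes his part, obtaining $U'$. Admissibility makes both measurements possible. After a local symplectic, Alice's quadratures are $x_1,\dots,x_k$. Estimating $U$ by $-U'$ gives

$$I(U:U')\ge M(V_{xx})-M(X^TVX).$$

Let $V'$ be the conditional QCM, given $U$, of the other $n-k$ modes $C$. By purity, Eve's Holevo information is $\chi(U:E)=S(V)-S(V')$. Schur's formula gives

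$$\det V_{xx}\,\det(V'+it\Omega_C)=\det(V+it\Omega)_{xC}=\det(V+it\Omega)\,\det[(V+it\Omega)^{-1}]_{pp},$$

where $p=(p_1,\dots,p_k)$. Together with (1), this shows that $I(U:U')-\chi(U:E)\ge R_V(X)$.

Now replace homodyning by finitely squeezed measurements, and bin the outcomes into finite alphabets. This cannot raise $\chi$, and it recovers $I(U:U')$ to any accuracy. For finite alphabets, the Devetak–Winter theorem states that $I-\chi$ is achievable with one message from Alice [10]. It remains valid for an infinite-dimensional Eve [11]. ∎

## IV. Bounds to Gaussian secret key distillation

### A. One-way public communication

**Theorem 3.** *For all QCMs $V_{AB}$,*

$$E^G_{F,2}(V)-m\ln3\le R(V)\le K^G_\to(V)\le E^G_{F,2}(V). \tag{6}$$

*For all $m_A,m_B\ge1$, the supremum of $E^G_{F,2}-K^G_\to$ over $(m_A+m_B)$-mode QCMs equals $m\ln3$.*

The outer terms of (6) are symmetric in the parties, so the direction of communication may be prescribed in advance.

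We first construct the measurement. Let $\hat V=S(\nu+\sqrt{\nu^2-1})S^T$, so that $V=\frac12(\hat V+\hat V^\circ)$. Change coordinates by congruence with $\hat V^{-1/2}$, which preserves the form of (5). Then $\Omega$ and $\Omega_A$ become antisymmetric matrices $u$ and $a$, and

$$\hat V=1,\qquad\hat V^\circ=Q\coloneqq u^Tu\le1,\qquad V=\tfrac12(1+Q).$$

On $L_0=\operatorname{ran}a$, the matrix $|a|$ has eigenvalues $\mu_1,\dots,\mu_{m_A}>0$, each occurring twice. Let $L$ be the spectral subspace for the eigenvalues above $1$. Write

$$\dim L=2k,\qquad\Lambda=\sum_{\mu_i>1}\ln\mu_i.$$

By Lemma 8 of Appendix A, $L$ contains a $k$-dimensional subspace $X$ with $a_{XX}=u_{XX}=0$. Put $Y=L\ominus X$, and identify each subspace with a matrix of orthonormal basis vectors. Then $X$ is admissible. Define

$$x=u_{XY},\qquad y=u_{YY},\qquad\varsigma=\operatorname{Tr}(1-Q)_{XX}\ge0,\qquad\varepsilon=(1-Q)_{YY}+y^Ty.$$

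The following two estimates are proved in Appendices B and C.

**Proposition 4.** *With this notation,*

$$R_V(X)\ge\Lambda+\tfrac14\varsigma-\tfrac16\|y\|^2-\tfrac1{64}\|\varepsilon\|^2. \tag{7}$$

**Proposition 5.** *We have $E^G_{F,2}(V)\le\sum_i\ln(2\mu_i+1)$, and also*

$$E^G_{F,2}(V)\le\Lambda+m_A\ln3+\tfrac1{12}\varsigma-\tfrac1{24}\|y\|^2-\tfrac16(k-\|x\|_1). \tag{8}$$

*Proof of Theorem 3.* Set $P=1-x^Tx$. Since $Q_{YY}\ge x^Tx+y^Ty$, we have $0\le\varepsilon\le P$, and hence $\|\varepsilon\|\le\|P\|$.

Since $u_{XX}=0$, taking Schur complements in $1\pm iu_{LL}\ge0$ gives $P\pm iy\ge0$. Therefore

$$\|P\|^2-\|y\|^2=\operatorname{Tr}(P+iy)(P-iy)\ge0.$$

Let $x_i\in[0,1]$ be the singular values of $x$. Subtracting (8) from (7) yields

$$\begin{aligned}
R_V(X)-E^G_{F,2}(V)+m_A\ln3&\ge\tfrac16(k-\|x\|_1)-\tfrac18\|y\|^2-\tfrac1{64}\|\varepsilon\|^2\\
&\ge\sum_i(1-x_i)\Big[\tfrac16-\tfrac9{64}(1-x_i)(1+x_i)^2\Big]\ge0.
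\end{aligned}$$

The last step uses $\max_{0\le s\le1}(1-s)(1+s)^2=32/27$. This proves the first inequality of (6) with $m_A$ in place of $m$.

Suppose now that $m_A>m_B$. If $V>i\Omega$, Lemma 9 lets Alice keep at most $m_B$ modes without lowering $E^G_{F,2}$, and the claim follows. For general $V$, apply this to $V+\eta1$ and let $\eta\downarrow0$. Here $R(V)\ge R(V+\eta1)$, while compactness in (3) gives $\liminf E^G_{F,2}(V+\eta1)\ge E^G_{F,2}(V)$. The rest of (6) follows from Lemma 2 and (4).

For optimality, take a two-mode squeezed vacuum with $\bar n$ photons per mode. Send Bob's half through pure loss of transmissivity $\lambda$. The resulting QCM satisfies [1]

$$E^G_{F,2}(V_{\lambda,\bar n})=\ln\frac{1+(1+\lambda)\bar n}{1+(1-\lambda)\bar n}. \tag{9}$$

At $\lambda=1/2$, the purified state is symmetric between Bob and Eve. Eve can then run Bob's decoder, so no number of copies yields one-way key. Take $m$ copies, padded with vacuum modes. By additivity, their entanglement tends to $m\ln3$ as $\bar n\to\infty$. ∎

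### B. One mode on one side

**Theorem 6.** *If $m=1$, then*

$$K^G_\to(V)\ge\ln\max\Big\{1,\ \frac{\exp[E^G_{F,2}(V)]-1}2\Big\}. \tag{10}$$

*For every $E>0$, the right-hand side at $E^G_{F,2}=E$ is the infimum of $K^G_\to$ over two-mode QCMs with that entanglement.*

*Proof.* By the reduction and limit above, we may assume $m_A=1$. Proposition 5 gives $\exp E^G_{F,2}\le2\mu_1+1$, so only the case $\mu_1>1$ needs attention. Then $L$ is a plane, any line in it can serve as $X$, and $y=0$. Exchanging $X$ and $Y$ if necessary, we have $\varepsilon\le\varsigma\le1$. Now (7) gives $R(V)\ge\ln\mu_1$, which proves (10).

For $\lambda\ge1/2$, Bob can simulate Eve's share of $V_{\lambda,\bar n}$ by adding loss. For such degradable states, the one-way key is at most $S(B)-S(E)$, even with arbitrary local operations [10,12]. Thus

$$K^G_\to(V_{\lambda,\bar n})\le g(\lambda\bar n)-g((1-\lambda)\bar n)\le\ln\frac\lambda{1-\lambda},$$

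where $g(s)=(s+1)\ln(s+1)-s\ln s$. The second inequality holds because $g(s)-\ln s$ is decreasing.

Given $E$, define $\lambda_E$ by $(1+\lambda_E)/(1-\lambda_E)=e^E$. Let $\lambda$ decrease to $\max(1/2,\lambda_E)$, choosing $\bar n$ so that (9) equals $E$. The upper bound then tends to the right-hand side of (10). ∎

### C. Two-way public communication

Lemma 2 and Theorem 3 give $K^{G,M}_\leftrightarrow\ge E^G_{F,2}-m\ln3$. For the intermediate quantity in (4), a stronger bound holds.

**Theorem 7.** *For a pure QCM $\gamma$, let $c_i$ be the symplectic eigenvalues of $\gamma_A$. For all QCMs $V_{AB}$,*

$$E^G_\downarrow(V)\ge\min_{\gamma\le V\text{ pure}}\sum_i\ln\frac{1+c_i}2\ge\max\Big\{\tfrac12E^G_{F,2}(V),\ E^G_{F,2}(V)-m\ln2\Big\}. \tag{11}$$

*The last expression is also a lower bound on $E^{G,\infty}_\downarrow(V)$.*

*Proof.* The second inequality follows from $(1+c)/2\ge\max(\sqrt c,c/2)$, since at most $m$ of the $c_i$ differ from $1$. The claim about the regularisation then follows from additivity of $E^G_{F,2}$.

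For the first inequality, let $\gamma$ attain the minimum. After local symplectics, $\gamma$ is a product of two-mode squeezed vacua and local vacua [13]. Thus $\gamma=(1+\tau)(1-\tau)^{-1}$, where $\tau$ is symmetric, anticommutes with $\Omega$, and has a square that is scalar on each mode. We have

$$(\gamma+1)^{-1}=\tfrac12(1-\tau),\qquad(\gamma_A+1)^{-1}\oplus(\gamma_B+1)^{-1}=\tfrac12(1-\tau^2).$$

Alice and Bob choose $\Gamma_A\oplus\Gamma_B=1$. Since $I_M(\gamma+1)=\sum_i\ln\frac{1+c_i}2$, it suffices to show that $I_M(\sigma+1)\ge I_M(\gamma+1)$ for every QCM $\sigma\le V$.

For pure $\gamma'$, set $\Psi(\gamma')=M((\gamma'+1)/2)$. Then $e^{-\Psi(\gamma')}$ is the squared overlap with the vacuum. It is at most the largest eigenvalue $\prod_i2/(1+c_i')$ of the reduced state, with equality at $\gamma$. Hence $\gamma$ minimises $\Psi$ among pure QCMs below $V$.

Write $\sigma=\gamma^{1/2}(1+\delta)\gamma^{1/2}$ and $\sigma_t=(1-t)\gamma+t\sigma$. The matrices

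$$\sigma_t\#_{1/2}\sigma_t^\circ=\gamma^{1/2}\big[1+\tfrac t2(\delta-\Omega^T\delta\Omega)+O(t^2)\big]\gamma^{1/2}$$

are pure QCMs below $V$. Differentiating $\Psi$ along them gives $\operatorname{Tr}\tau\delta\ge0$. Since $1+\delta$ is a QCM, the uncertainty principle on each mode gives $\operatorname{Tr}\tau^2\delta\ge0$. Therefore

$$\frac d{dt}I_M(\sigma_t+1)\Big|_{t=0}=\tfrac14\operatorname{Tr}(\tau+\tau^2)\delta\ge0. \tag{12}$$

Finally, put $\Phi_t=(\gamma+1)\#_t(\sigma+1)$. Monotonicity of the mean gives $1+i\Omega\le\Phi_t\le V+1$, so (12) applies with $\Phi_t-1$ in place of $\sigma$. Letting $t\downarrow0$ shows that $I_M(\Phi_t)$ has nonnegative derivative at $t=0$. This function is convex by (2), as observed in [7]. Hence $I_M(\Phi_1)\ge I_M(\Phi_0)$. ∎

## V. Applications and examples

### A. The price of the Gaussian restriction

Ref. [1] showed that non-Gaussian operations can increase the key. We can now bound the increase. Let $K_\leftrightarrow$ be the key rate under arbitrary local operations and two-way communication.

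The state $V$ can be prepared from any pure $\gamma\le V$ by publicly chosen random displacements, so $K_\leftrightarrow(V)\le S(\gamma_A)$. By (1), each of the at most $m$ mixed modes of $\gamma_A$ contributes at most $\ln(e/2)$ to $S(\gamma_A)-M(\gamma_A)$. Theorem 3 therefore gives

$$K^G_\to(V)\le K_\leftrightarrow(V)\le K^G_\to(V)+m\ln\frac{3e}2.$$

The last term is less than $2.03\,m$ bits, whatever the energy.

### B. Extendible states

Suppose that a Gaussian state has a symmetric extension to two copies of $B$. Eve can obtain the second copy from her purification, so the one-way key vanishes. Theorem 3 then gives $E^G_{F,2}\le m\ln3$, and the states $V_{1/2,\bar n}^{\oplus m}$ show that this is optimal. The earlier bound $M(V_A)/2$ of [14] diverges with the energy on these states.

## VI. Conclusions

The one-way bound of [1] can be lowered by at most $\log_23$ bits per mode on any Gaussian state, and lossy squeezed states approach this limit.

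We have not determined the corresponding constant for $K^{G,M}_\leftrightarrow$. It is at most $\log_23$ bits by Theorem 3. It is at least one bit, by (9) and the pure-loss bound $K_\leftrightarrow\le-\ln(1-\lambda)$ of [15], as $\bar n\to\infty$ and $\lambda\to1$. We also leave open the optimal analogue of (10) for $m\ge2$, and whether the constants in (11) are optimal.

## Appendix A: Technical lemmata

The first lemma is classical, and underlies the skew-Hamiltonian Schur form [16].

**Lemma 8.** *Let $a,b$ be real antisymmetric $2k\times2k$ matrices, with $a$ invertible. Then both forms vanish on some $k$-dimensional subspace.*

*Proof.* Set $T=a^{-1}b$. Then $T^Ta=aT$, and every $aT^l$ is antisymmetric. Let $X$ be a maximal $T$-invariant subspace on which $a$ vanishes. If $\dim X<k$, there is a vector $v\notin X$ that is $a$-orthogonal to $X$. The form $a$ also vanishes on the invariant subspace $X+\operatorname{span}\{T^lv:l\ge0\}$, contradicting maximality. Finally, $b=aT$ vanishes on $X$. ∎

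**Lemma 9.** *Let $V_{AB}>i\Omega$. After a symplectic on $A$, there is a subsystem $A_1$ of at most $m_B$ modes with $E^G_{F,2}(V_{A_1B})\ge E^G_{F,2}(V_{AB})$.*

*Proof.* Let $\gamma$ be a pure minimiser in (3), and put $\Gamma=0_A\oplus\gamma_B^{-1}$. By first-order optimality, $\gamma$ minimises $\operatorname{Tr}\Gamma\sigma$ subject to $i\Omega\le\sigma\le V$. This semidefinite program is strictly feasible. So there are a real $N\ge0$ and a Hermitian $H\ge0$ with

$$\Gamma+N=\operatorname{Re}H,\qquad N(V-\gamma)=0,\qquad H(\gamma-i\Omega)=0.$$

Put $J=\gamma^{-1}\Omega$, so that $J^2=-1$. The kernel of $\gamma-i\Omega$ is the $(-i)$-eigenspace of $J$. Hence $\mathcal R=\operatorname{ran}\operatorname{Re}H=B+\operatorname{ran}N$ is $J$-invariant, and therefore symplectic. It follows that $\mathcal R=A_1\oplus B$ for a subsystem $A_1$ of $A$.

If $v$ and $Jv$ both lie in $\operatorname{ran}N$, then $(V-i\Omega)(v+iJv)=0$, which forces $v=0$. Thus

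$$2\operatorname{rk}N\le\dim\mathcal R\le2m_B+\operatorname{rk}N.$$

So $\dim\mathcal R\le4m_B$, and $A_1$ has at most $m_B$ modes.

The matrices $\Gamma,N,H$ are supported on $\mathcal R$. Restricting everything to $\mathcal R$, every QCM $\sigma\le V_{A_1B}$ satisfies

$$\operatorname{Tr}\Gamma(\sigma-\gamma)=\operatorname{Tr}H(\sigma-i\Omega)+\operatorname{Tr}N(V-\sigma)\ge0.$$

Apply this to $\gamma_{A_1B}\#_t\sigma$ and use (2). We obtain $\operatorname{Tr}(\gamma_B^{-1/2}\sigma_B\gamma_B^{-1/2})^t\ge2m_B$. Differentiating at $t=0$ gives $M(\sigma_B)\ge M(\gamma_B)$, which proves the claim by (3). ∎

The next lemma uses Holevo's device of an ancilla that makes noncommuting estimators commute [17].

**Lemma 10.** *For all real $2n\times l$ matrices $F,G$, there is a QCM $\sigma\le V$ with*

$$F^T\sigma F\le\tfrac12(F-G)^T\hat V(F-G)+\tfrac12(F+G)^T\hat V^\circ(F+G)+|G^T\Omega G|.$$

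*Proof.* Purify each Williamson mode by a two-mode squeezed vacuum, and reverse the signs of Eve's momenta. In the appropriate basis, her operators $r'$ have covariance $V$, commutator $-i\Omega$, and cross-covariance $\frac12(\hat V-\hat V^\circ)$ with $r$.

The orthogonal normal form of $G^T\Omega G$ provides linear combinations $\xi$ of ancillary vacuum quadratures with commutator $iG^T\Omega G$ and covariance $|G^T\Omega G|$. The components of $G^Tr'+\xi$ commute, so Eve can homodyne them. This leaves $AB$ with a QCM $\sigma\le V$.

A conditional covariance is at most the error covariance of any linear estimator. Thus $F^T\sigma F$ is at most the covariance of $F^Tr-G^Tr'-\xi$, which is the stated expression. ∎

## Appendix B: Proof of Proposition 4

For $0\le s\le1$, define

$$f(s)=\frac14\int_{-1}^1\ln(1+2t\sqrt s+s)\,dt=\sum_{l\ge1}\frac{s^l}{2l(4l^2-1)}=\frac s6+\frac{s^2}{60}+\cdots.$$

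The series follows from the Chebyshev expansion of the logarithm. The function $f$ is convex, and $f(1)=\ln2-\frac12$.

Since $a$ preserves $L$ and $a_{XX}=0$, we have $aX=YW$ for a square matrix $W$. Moreover $(\det W)^2=\det a_{LL}=e^{2\Lambda}$. With $D_t=1+2itu+Q$, Eq. (5) becomes

$$R_V(X)=\Lambda+2kf(1)+\mathcal I-\tfrac12\ln\det(1+Q)_{XX},\qquad\mathcal I=\frac14\int_{-1}^1\ln\det(D_t^{-1})_{YY}\,dt. \tag{B1}$$

The inequality $\ln(1-s)\le-s$ gives

$$-\tfrac12\ln\det(1+Q)_{XX}\ge-\tfrac k2\ln2+\tfrac14\varsigma. \tag{B2}$$

It remains to bound $\mathcal I$. Let $u_1$ be the compression of $u$ to $Y^\perp$, and let $\beta=u_{Y^\perp Y}$. Then $\varepsilon=1-\beta^T\beta$, and the compression of $Q$ to $Y^\perp$ is $u_1^Tu_1+\beta\beta^T$. Setting $D_t'=1+2itu_1+u_1^Tu_1$, we find

$$\det(D_t^{-1})_{YY}=\frac{\det(D_t'+\beta\beta^T)}{\det D_t}.$$

Put $C=(1+\beta\beta^T)^{-1/2}$. Operator concavity of the logarithm, applied to $CD_t'C+1-C^2$, gives

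$$\ln\det(D_t'+\beta\beta^T)\ge\ln\det(1+\beta\beta^T)+\operatorname{Tr}C^2\ln D_t'.$$

Integrating, we obtain

$$\mathcal I\ge\tfrac12\ln\det(1+\beta\beta^T)+\operatorname{Tr}C^2f(u_1^Tu_1)-\operatorname{Tr}f(Q). \tag{B3}$$

Write $\beta\beta^T=\sum_{i=1}^k(1-\varepsilon_i)e_ie_i^T$, where $\varepsilon_i$ are the eigenvalues of $\varepsilon$ and $e_i\in Y^\perp$ are orthonormal. Set $\eta_i=\|u_1e_i\|^2$. Then $e_i^T(1-Q)e_i=\varepsilon_i-\eta_i\ge0$.

Let $\mathcal S=Y\oplus\operatorname{span}\{e_i\}$. Denote by $Q_{\mathcal S}$ and $Q_\perp$ the compressions of $Q$ to $\mathcal S$ and $\mathcal S^\perp$. Evaluate the middle term of (B3) in the basis formed by the $e_i$ and the eigenvectors of $Q_\perp$. Convexity of $f$ gives

$$\operatorname{Tr}C^2f(u_1^Tu_1)\ge\sum_i\frac{f(\eta_i)}{2-\varepsilon_i}+\operatorname{Tr}f(Q_\perp). \tag{B4}$$

We next claim that

$$\operatorname{Tr}f(Q)-\operatorname{Tr}f(Q_\perp)\le2kf(1)-\tfrac16\operatorname{Tr}(1-Q_{\mathcal S})-\tfrac1{60}\|1-Q_{\mathcal S}\|^2. \tag{B5}$$

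For the linear term of $f$ this is an identity. For the quadratic term, $Q^2\le Q$ gives

$$\operatorname{Tr}Q^2-\operatorname{Tr}Q_\perp^2=2\operatorname{Tr}(Q^2)_{\mathcal S}-\|Q_{\mathcal S}\|^2\le2k-\|1-Q_{\mathcal S}\|^2.$$

The remainder of $f$ is increasing. By Cauchy interlacing, it contributes at most $2k$ times its value at $1$. This proves (B5).

We also have

$$\operatorname{Tr}(1-Q_{\mathcal S})=\sum_i(2\varepsilon_i-\eta_i)-\|y\|^2,\qquad\|1-Q_{\mathcal S}\|^2\ge\sum_i(\varepsilon_i-\eta_i)^2.$$

Combining (B3)–(B5) yields

$$2kf(1)+\mathcal I\ge\tfrac k2\ln2-\tfrac16\|y\|^2+\sum_ih(\varepsilon_i,\eta_i), \tag{B6}$$

where

$$h(s,\eta)=\tfrac12\ln\big(1-\tfrac s2\big)+\frac{2s-\eta}6+\frac{(s-\eta)^2}{60}+\frac{f(\eta)}{2-s}.$$

For $0\le\eta\le s\le1$,

$$\begin{aligned}
h(s,\eta)&\overset{1}{\ge}\tfrac12\ln\big(1-\tfrac s2\big)+\frac s6+\frac s{6(2-s)}+\frac{(s-\eta)^2+\eta^2/2}{60}\\
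&\overset{2}{\ge}\sum_{l\ge2}\Big(\frac16-\frac1{2l}\Big)\Big(\frac s2\Big)^l+\frac{s^2}{180}\\
&\overset{3}{\ge}-\frac{s^2}{48}+\frac{s^2}{180}\ge-\frac{s^2}{64}.
\end{aligned}$$

In 1 we used $f(\eta)\ge\eta/6+\eta^2/60$, and replaced $\eta$ by $s$ in the linear terms, whose total coefficient is nonpositive. In 2 we expanded in $s/2$ and minimised the last term over $\eta$. In 3 we dropped the terms with $l\ge3$, which are nonnegative.

Inserting (B2) and (B6) into (B1) proves (7). ∎

## Appendix C: Proof of Proposition 5

Regard $d=\min(|a|,1)^{1/2}$ as a map from $L_0$ into $\mathbb R^{2n}$, and set $F=u^{-1}d$. The matrix $u^{-1}a$ is the projection onto Alice's quadratures along Bob's. Hence $F$ maps $L_0$ bijectively onto Alice's quadratures. Their commutator matrix is

$$j=F^TuF=d^Ta^{-T}d,$$

with the inverse taken on $L_0$. This is an antisymmetric contraction that commutes with $|a|$, and $|j|=\min(1,|a|^{-1})$. In particular $\det j=e^{-2\Lambda}$, so

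$$M(\sigma_A)=\Lambda+M(F^T\sigma F).$$

On $L$ we have $j=a^{-T}$. Since $a_{XX}=0$, block inversion gives $j_{YY}=0$.

For any $\Theta:L_0\to\mathbb R^{2n}$, apply Lemma 10 with $G=F-2\Theta$. By (3),

$$E^G_{F,2}(V)\le\Lambda+M(T), \tag{C1}$$

where

$$\begin{aligned}
T&=2\Theta^T\Theta+2(d-u\Theta)^T(d-u\Theta)+|c+4\Theta^Tu\Theta|,\\
c&=j+2(d^T\Theta-\Theta^Td).
\end{aligned}$$

The choice $\Theta=0$ gives $T=2d^Td+|j|$. Then (C1) reads $E^G_{F,2}\le\sum_i\ln(2\mu_i+1)$, which is the first claim.

For the second claim, concavity of the logarithm gives

$$M(T)\le m_A\ln3-\tfrac16(6m_A-\operatorname{Tr}T). \tag{C2}$$

We use the bounds

$$\|u\Theta\|\le\|\Theta\|,\qquad\|\Theta^Tu\Theta\|_1\le\|\Theta\|^2,\qquad\|c\|_1\le m_A+\tfrac12\|c\|^2.$$

With $\Delta=u^Td-dj$, they give

$$\operatorname{Tr}T\le2\|d\|^2+m_A+\tfrac12\|j\|^2-4\langle\Delta,\Theta\rangle+8\|\Theta\|^2+8\|d^T\Theta\|^2.$$

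Split $\Delta=\Delta_0+\Delta_1$, with ranges in $L_0$ and $\ker a$ respectively. Choose $\Theta=\Delta_0/8+\Delta_1/4$. Since $d$ is a contraction and $d^T\Delta_1=0$,

$$6m_A-\operatorname{Tr}T\ge2(2m_A-\|d\|^2)+\tfrac12(2m_A-\|j\|^2)+\tfrac14\|\Delta_0\|^2+\tfrac12\|\Delta_1\|^2. \tag{C3}$$

We estimate the right-hand side using disjoint blocks of $\Delta$.

*The $LL$ block.* This block equals $-(u+j)_{LL}$. Put $\kappa=j_{XY}$, which is a contraction. Because $j_{YY}=0$, the block has squared norm at least $\|y\|^2+2\|x+\kappa\|^2$. For the same reason, $2m_A-\|j\|^2\ge k-\|\kappa\|^2$. This block and the second term of (C3) therefore contribute at least

$$\tfrac14\|y\|^2+\tfrac12\big(\|x\|^2+2\langle x,\kappa\rangle+k\big)\ge\tfrac14\|y\|^2+\tfrac12\big(\|x\|^2-2\|x\|_1+k\big). \tag{C4}$$

*The blocks joining $X$ to $L^\perp$.* Let $L_-=L_0\ominus L$, and let $d_-$ be the restriction of $d$ to $L_-$. Put $z_-=u_{L_-X}$ and $z_0=u_{\ker a,X}$. Then $\Delta_0$ contains the blocks $-z_-$ and $z_-^Td_-$, while $\Delta_1$ contains $-z_0$. Since $z_-$ is a contraction,

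$$\|z_-\|^2-\|z_-^Td_-\|^2\le\operatorname{Tr}(1-d_-^2)=2m_A-\|d\|^2.$$

These blocks and the first term of (C3) thus contribute at least

$$\tfrac12\big(\|z_-\|^2+\|z_0\|^2\big)=\tfrac12\big(k-\varsigma-\|x\|^2\big). \tag{C5}$$

The equality uses $\|uX\|^2=k-\varsigma$ and $u_{XX}=0$.

Adding (C4) and (C5) gives

$$6m_A-\operatorname{Tr}T\ge\tfrac14\|y\|^2+k-\|x\|_1-\tfrac12\varsigma.$$

Together with (C1) and (C2), this is (8). ∎
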